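# Counting the Equilibria of Gaussian Kernel Equilibrium Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a Gaussian kernel equilibrium model (GEQ) is a stationary point of a nonconvex hidden optimization problem, and the model has been interpreted as infinitely wide. We ask how many outputs a single input can have. Within one ReLU activation pattern we give the exact answer. There can be $k+1$ stable equilibria if and only if $k$ neurons are active and the weight norm and input norm may exceed two explicit thresholds, given by Jacobi zeros and harmonic numbers. In particular, spectral norm $\mu$ allows about $1.33\sqrt\mu$ stable equilibria per pattern, however wide the layer is. Across patterns, the worst-case count jumps from one to $2^{\Theta(n)}$ at the first threshold, where $n$ is the width. The same method determines the maximum number of modes of a mixture of two Gaussians with comparable covariances, sharpening the theorem of Ray and Ren to an exact bound that saturates in the dimension.

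## 1 Introduction

Equilibrium models define a layer by a fixed-point equation [2]. When that equation is the stationarity condition of an objective, the objective explains what the layer computes [18]. GEQ [1] takes this approach with a Gaussian kernel. For $W\in\mathbb R^{m\times n}$, $\gamma>0$ and an injected input $u=Ux+b$, its hidden problem and equilibrium equation are

$$\min_{z\ge0}\ G(z)=\frac12\|z\|^2-\frac1{2\gamma}e^{-\gamma\|u-Wz\|^2},\tag{1}$$

$$z=\sigma\!\left[e^{-\gamma\|u-Wz\|^2}\,W^\top(u-Wz)\right],\tag{2}$$

where $\sigma$ is the ReLU. The analysis in [1] assumes $\|W\|_2<1$ and does not describe the solutions outside that range.

The kernel changes the nature of these solutions. In an ordinary layer $z=\sigma(Az+u)$, the equilibria with a given activation pattern form a convex set, so a pattern carries at most one isolated equilibrium. Equation (2) stays nonlinear inside a pattern. Its kernel has an infinite-dimensional feature map, yet it acts through a single scalar gate. How many equilibria can this gate create, and what does each one cost?

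Our contributions are as follows:

- We determine the exact maximum number of equilibria, and of stable equilibria, in one activation pattern. The answer holds for every number of active neurons and all bounds on the weights and input. A single configuration, a Gauss quadrature rule, minimizes all three resources at once.
- We show that the worst-case total number of stable equilibria is either one at every width or exponential in the width.
- We determine the maximum number of modes of a two-component Gaussian mixture for every dimension and every bound on the ratio of its covariances.

## 2 Related Works

### 2.1 Equilibria of Implicit Models

Monotone equilibrium networks [17] enforce a unique solution by design. Multiple solutions have been counted for threshold-linear networks. In the symmetric case the stable supports form an antichain, so there are at most $\binom n{\lfloor n/2\rfloor}$ of them [4]. That argument needs the equation to be linear in each pattern and does not apply to (2).

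Exponential behavior in one-parameter convex problems is known for regularization paths [7, 12]. Our exponential construction borrows the iterated tent map [16] and a variant of the quadratic gates with decreasing weights of Fearnley, Goldberg, Hollender and Savani [6]. The additional step is to embed the resulting program in one Gaussian kernel, arbitrarily close to the uniqueness threshold.

### 2.2 Modes of Gaussian Mixtures and Quadrature

The closest earlier results concern Gaussian mixtures. Ray and Lindsay [13] reduce the critical points of a two-component mixture to a curve, the ridgeline. Ray and Ren [14] prove that the maximum number of modes in $\mathbb R^n$ is $n+1$. Proportional covariances allow only two modes, and the planar case is classified further in [9]. Recent work proves finiteness and improved bounds for general mixtures [3, 11], with bounds depending on the dimension and the number of components. We know of no earlier sharp hierarchy of thresholds in terms of the covariance ratio.

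Our scalar reduction is an analogue of the ridgeline and uses half-quadratic minimization [8]. Our zero counts use classical Chebyshev-system arguments [10]. The link between quadrature and rational approximation of the logarithm is also known; see [5]. What we prove is that the quadrature configuration is extremal among all configurations with a given number of equilibria.

## 3 The Number of Equilibria of GEQ

### 3.1 Formulation and Thresholds

An *equilibrium* is a solution of (2), or equivalently a KKT point of (1). It is *stable* if it is a local minimizer of (1). Its *pattern* is $\{i:z_i>0\}$. For $\mu,B>0$, a layer and input are *$(\mu,B)$-bounded* if

$$\|W\|_2\le\mu,\qquad \gamma\|u\|^2\le B.$$

The number of rows of $W$ is unrestricted.

Let $H_k=\sum_{i\le k}1/i$. Let $\bar x_k$ be the largest zero of the degree-$k$ orthogonal polynomial for the weight $1-x$ on $[0,1]$, which is the Jacobi polynomial $P_k^{(1,0)}(2x-1)$. For $k\ge1$ define

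$$c_k=H_k+H_{k+1}-1,\qquad \mu_k^2=e^{c_k}\frac{\bar x_k}{1-\bar x_k},\qquad B_k=2c_k+\frac12-\frac1{2(k+1)^2}.\tag{3}$$

Both $\mu_k$ and $B_k$ increase strictly to infinity; for $\mu_k$ this uses the interlacing of zeros. Set

$$K(\mu,B)=\#\{k\ge1:\ \mu_k<\mu\ \text{ and }\ B_k<B\}.$$

### 3.2 One Activation Pattern Has an Exact, Width-Free Capacity

**Proposition 1.** *Fix a pattern $S\subseteq\{1,\dots,n\}$ and let $k=\min\{|S|,K(\mu,B)\}$.*

*(a) Every $(\mu,B)$-bounded GEQ has at most $2k+1$ equilibria with pattern $S$. At most $k+1$ of them are stable.*

*(b) Some $(\mu,B)$-bounded GEQ has $2k+1$ equilibria with pattern $S$, of which $k+1$ are global minimizers of (1).*

**Remark 1.** Let $j_1=3.8317\ldots$ be the first positive zero of the Bessel function $J_1$, and let $\gamma_E$ be Euler's constant. Since $1-\bar x_k\sim j_1^2/(4k^2)$ [15, Theorem 8.1.2],

$$\mu_k\sim\frac{2e^{\gamma_E-1/2}}{j_1}k^2,\qquad B_k=4\log k+4\gamma_E-\frac32+o(1).$$

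Hence, as $\mu,B\to\infty$,

$$K(\mu,B)\sim\min\{1.331\ldots\sqrt\mu,\ \ 0.816\ldots e^{B/4}\}.$$

Active neurons beyond the first $K(\mu,B)$ add no capacity to a pattern. By part (b), making all the stable equilibria globally optimal costs nothing extra.

### 3.3 Across Patterns, the Count Is One or Exponential

Let $N(n,\mu,B)$ be the maximum number of stable equilibria of a $(\mu,B)$-bounded GEQ of width $n$. The first thresholds are $\mu_1^2=e^{3/2}/2$ and $B_1=27/8$.

**Proposition 2.**

*(a) If $\mu\le\mu_1$ or $B\le B_1$, every $(\mu,B)$-bounded GEQ has exactly one equilibrium.*

*(b) Otherwise, for every $n\ge1$,*

$$2^{\lfloor(n-1)/2\rfloor}\le N(n,\mu,B)\le\big(K(\mu,B)+1\big)2^n.$$

*(c) The equilibria of any GEQ lie on a curve of length at most $\|u\|$.*

**Remark 2.** Convexity of (1) for $\mu\le\mu_1$ is an elementary Hessian computation, and this range contains the setting of [1]. Part (b) shows that any fixed excess over both first thresholds gives exponential growth, at a rate that does not vanish with the excess. By part (c), at most $1+\|u\|/\varepsilon$ equilibria can be pairwise $\varepsilon$-separated. The exponential multiplicity therefore has to occur at fine scales.

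### 3.4 Two Gaussians with Comparable Covariances Have Few Modes

Let $\bar y_k$ be the largest zero of the degree-$k$ orthogonal polynomial for the weight $1-|y|$ on $[-1,1]$. Put $\rho_k=(1+\bar y_k)/(1-\bar y_k)$.

**Proposition 3.** *Let $\rho\ge1$. Consider mixtures of two Gaussian densities on $\mathbb R^n$ with arbitrary means and weights, whose covariances satisfy $\rho^{-1}\Sigma_1\preceq\Sigma_2\preceq\rho\Sigma_1$. The maximum number of modes is exactly*

$$2+\#\{k:\ 2\le k\le n,\ \rho_k<\rho\}.$$

*This is $\Theta(\min\{n,\sqrt\rho\})$, with absolute constants.*

**Remark 3.** Letting $\rho\to\infty$ recovers the value $n+1$ of [14]. If the covariances agree within the factor $\rho_2=(7+2\sqrt6)/5$, there are at most two modes in every dimension. No larger factor has this property.

## 4 Values of the Thresholds

Table 1 evaluates the formulas. Each entry must be strictly exceeded.

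| Stable equilibria in one pattern, or modes | GEQ: $\lVert W\rVert_2$ | GEQ: $\gamma\lVert u\rVert^2$ | Mixture: $\rho$ |
|---|---|---|---|
| 2 | 1.497 | 27/8 | no condition |
| 3 | 4.328 | 46/9 | 2.380 |
| 4 | 8.279 | 605/96 | 4.442 |
| 5 | 13.356 | 541/75 | 7.030 |

Table 1: The thresholds for $k=1,\dots,4$. Decimals are rounded.

## 5 Conclusions

Within an activation pattern, the number of equilibria that a Gaussian kernel can create is fixed exactly by a quadrature rule. Switching between patterns makes the total exponential as soon as uniqueness can fail. These are worst-case results for the single-kernel layer (2). We have not determined the base of the exponential, which lies between $\sqrt2$ and $2$. Our upper bounds do not cover the patch-splitting variant of [1], which has several gates.

## A Appendix

Rescaling $z$ and $u$ by $\sqrt\gamma$, we assume $\gamma=1$. Zeros are counted with multiplicity unless called distinct.

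### A.1 Counting, Preserving and Splitting Zeros

**Lemma 1.** *Let $\xi_1,\dots,\xi_r>0$ be distinct.*

*(a) Let $\alpha\ge1$, $d_j\in\{1,2\}$ and $d=\sum_j d_j$. A nontrivial combination of the functions $(\beta+\xi_j)^{-\alpha-i}$, $0\le i<d_j$, has at most $d-1$ zeros in $[0,\infty)$.*

*(b) For real $b_j$, each of the functions*

$$\frac1\beta-\sum_j\frac{b_j}{(\beta+\xi_j)^3},\qquad\frac1{\beta(1+\beta)}-\sum_j\frac{b_j}{(\beta+\xi_j)^3}$$

*has at most $2r$ zeros in $(0,\infty)$.*

*Proof.* Write $D$ for differentiation. By Rolle's theorem, applying $D+c$ lowers the number of zeros on an interval by at most one. Suppose $f(\beta)=\int_0^\infty e^{-\beta x}h(x)\,dx$, where $h\not\equiv0$ changes sign exactly at $x_1,\dots,x_p$. Then $\prod_i(D+x_i)f$ has an integrand of constant sign and never vanishes. Thus $f$ has at most $p$ zeros in its open interval of absolute convergence.

In (a), $h(x)=x^{\alpha-1}\sum_jP_j(x)e^{-\xi_jx}$ with $\deg P_j<d_j$. This has at most $d-1$ positive zeros, by the same use of Rolle's theorem.

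In (b), the first term equals $\int_0^\infty w(\xi)(\beta+\xi)^{-3}d\xi$, with $w(\xi)=2\xi$ or $w(\xi)=2\min\{\xi,1\}$ respectively. So $h=x^2g/2$, where

$$g(x)=\int_0^\infty w(\xi)e^{-\xi x}d\xi-\sum_jb_je^{-\xi_jx}.$$

Now $\prod_j(D+\xi_j)^2g=\int_0^\infty w(\xi)\prod_j(\xi_j-\xi)^2e^{-\xi x}d\xi>0$. Hence $g$ has at most $2r$ positive zeros. ∎

**Lemma 2.** *Let $f(\beta;\theta,\tau)$ be analytic, with $\beta>0$, $\theta\in\mathbb R^d$ and $\tau\in\mathbb R$. At $(\theta_0,\tau_0)$, suppose that:*

- *$f$ has exactly $N$ zeros, located at $p$ distinct points, and $N-p\le d$;*
- *every nontrivial combination of the $\partial_{\theta_l}f$ has at most $d-1$ positive zeros.*

*Then for $\tau$ near $\tau_0$ there is $\theta(\tau)$, tending to $\theta_0$ as $\tau\to\tau_0$, for which $f$ has at least $N$ zeros.*

*Proof.* Let the zeros be $\beta_i$, with multiplicities $m_i$. Consider the $N$ equations $\partial_\beta^jf(\beta_i;\theta,\tau)=0$, $0\le j<m_i$, in the unknowns $(\theta,\beta_1,\dots,\beta_p)$. The Jacobian column of $\beta_i$ is a nonzero multiple of the unit vector indexed by $(i,m_i-1)$.

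The other $N-p$ rows are Hermite interpolation conditions. By the second hypothesis, any $d$ Hermite conditions can be met uniquely in the span of the $\partial_{\theta_l}f$. So the $\theta$-columns have full rank on these rows. The Jacobian is therefore surjective, and the implicit function theorem applies. ∎

**Lemma 3.** *Let $f(\beta;\theta)$ be analytic, with $\theta\in\mathbb R^d$. Suppose that $f(\cdot\,;\theta_0)$ vanishes to order at least $d$ at $\beta_0$, and that no nontrivial combination of the $\partial_{\theta_l}f(\cdot\,;\theta_0)$ does. Then any $d$ points close enough to $\beta_0$, with repetitions read as multiplicities, are zeros of $f(\cdot\,;\theta)$ for some $\theta$. This $\theta$ tends to $\theta_0$ as the points tend to $\beta_0$.*

*Proof.* Apply the implicit function theorem to the divided differences $f[\beta_1],\dots,f[\beta_1,\dots,\beta_d]$. When all the points equal $\beta_0$, these are the first $d$ Taylor coefficients. Their Jacobian in $\theta$ is invertible by hypothesis. ∎

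### A.2 Proofs for Proposition 1

**Reduction to the gate.** Let $W_S$ consist of the columns indexed by $S$. Let $G_S$ be the objective (1) with matrix $W_S$, taken on all of $\mathbb R^S$. Define

$$z(\beta)=\beta(I+\beta W_S^\top W_S)^{-1}W_S^\top u.$$

Then $u-W_Sz(\beta)=(I+\beta W_SW_S^\top)^{-1}u$. Decomposing $u$ along the eigenspaces of $W_SW_S^\top$ gives

$$F_S(\beta):=\log\beta+\|u-W_Sz(\beta)\|^2=\log\beta+a_0+\sum_{j=1}^r\frac{a_j}{(1+\beta s_j)^2},\tag{4}$$

where $r\le|S|$, $a_0\ge0$, $a_j>0$ and $0<s_1<\dots<s_r$. Critical points of $G_S$ correspond bijectively to zeros of $F_S$, through $z=z(\beta)$ and $\beta=e^{-\|u-W_Sz\|^2}$.

For any function $F$ of the form (4), call the $s_j$ its *nodes*, and put

$$L(F)=s_r,\qquad M(F)=a_0+\dots+a_r.$$

Thus $L(F_S)\le\|W\|_2^2$ and $M(F_S)=\|u\|^2$. Applying Lemma 1(b) to $F'$, with $\xi_j=1/s_j$, shows that $F$ has at most $2r+1$ zeros. They lie in $[e^{-M(F)},1]$. Their number is odd, since $F$ is negative near $0$ and positive near $\infty$.

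**Lemma 4.** *Exactly one function (4) with $k$ nodes and $a_0=0$ has a zero of order $2k+1$. This function $F_k^*$ satisfies $L(F_k^*)=\mu_k^2$ and $M(F_k^*)=B_k$.*

*Proof.* For a candidate zero $\beta_0$, put $x_j=\beta_0s_j/(1+\beta_0s_j)$ and $\omega_j=a_jx_j(1-x_j)^2$. Then

$$F(\beta_0(1+t))=\log\beta_0+\log(1+t)+\sum_j\frac{\omega_j}{x_j}(1+tx_j)^{-2}.$$

This vanishes to order $2k+1$ at $t=0$ exactly when $-\log\beta_0=\sum_j\omega_j/x_j$ and

$$\sum_j\omega_jx_j^{i-1}=\frac1{i(i+1)}=\int_0^1x^{i-1}(1-x)\,dx\qquad(1\le i\le2k).$$

These equations define the $k$-point Gauss rule for the weight $1-x$. It is unique, with positive weights and nodes in $(0,1)$. Writing $\langle f\rangle=\sum_j\omega_jf(x_j)$ and $y=1-x$, we obtain

$$L=e^{\langle1/x\rangle}\frac{\bar x_k}{1-\bar x_k},\qquad M=\Big\langle\frac1{xy^2}\Big\rangle=\Big\langle\frac1x\Big\rangle+\Big\langle\frac1y\Big\rangle+\Big\langle\frac1{y^2}\Big\rangle.\tag{5}$$

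Let $Q_k(x)=P_k(1-2x)$ be the shifted Legendre polynomial. We use the classical identities

$$\int_0^1\frac{1-Q_k(x)}x\,dx=2H_k,\qquad(1-x)(Q_k-Q_{k+1})'=(k+1)(Q_k+Q_{k+1}).$$

The polynomial $\pi=(Q_k+Q_{k+1})/(2(1-x))$ has degree $k$ and is orthogonal to lower degrees for the weight $1-x$. So it vanishes at the $x_j$, and $\pi(0)=1$. Exactness of the rule gives

$$\Big\langle\frac1x\Big\rangle=\int_0^1\frac{1-\pi(x)}x(1-x)\,dx=H_k+H_{k+1}-1=c_k.\tag{6}$$

Next put

$$q(y)=\frac{\pi(1-y)}{\pi(1)}=\frac{Q_k(y)-Q_{k+1}(y)}{2(k+1)y}=1-\kappa y+O(y^2),\qquad\kappa=\frac{k(k+2)}2.$$

The two identities give $\int_0^1q=(k+1)^{-2}$ and $(yq)'=\pi(y)$. The latter implies $\int_0^1\pi=q(1)$, and so, by (6),

$$\int_0^1\frac{1-q}y\,dy=\int_0^1\frac{1-\pi}y\,dy+q(1)-1=c_k.$$

At the nodes, $1/y$ and $1/y^2$ agree with the polynomials $(1-q)/y$ and $(1-(1+\kappa y)q)/y^2$, both of degree $k-1$. Therefore

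$$\Big\langle\frac1y\Big\rangle=1-\frac1{(k+1)^2},\qquad\Big\langle\frac1{y^2}\Big\rangle=c_k-\frac\kappa{(k+1)^2}.$$

Substituting in (5) gives (3). ∎

The next lemma is the main step: when either resource is minimal, all the zeros must merge.

**Lemma 5.** *Let $k\ge1$. If a function $F\ne F_k^*$ of the form (4) has at least $2k+1$ zeros, then $L(F)>\mu_k^2$ and $M(F)>B_k$.*

*Proof.* Fix any $R\ge k$. Let $\mathcal F$ be the class of functions (4) with at most $R$ nodes and at least $2k+1$ zeros. It contains $F_k^*$. We show that $L$ and $M$ each attain their minimum on $\mathcal F$, and only at $F_k^*$.

*The minima are attained.* We first show that a bound on $L$ gives a bound on $M$. Every $F\in\mathcal F$ has a zero $\beta\le1$ with $F'(\beta)\le0$, since otherwise it would have a single simple zero. At this point,

$$1\le\sum_j\frac{2a_j\beta s_j}{(1+\beta s_j)^3}\le2L\beta\log(1/\beta).$$

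This bounds $\beta$ away from $0$ in terms of $L$, and $M\le(1+L)^2\log(1/\beta)$.

So $M$ is bounded along a minimizing sequence for either quantity. Pass to a subsequence along which the $a_j$ converge and the nodes converge in $[0,\infty]$. Terms whose node tends to $0$ join $a_0$, and terms whose node tends to $\infty$ disappear. The functions converge with all derivatives on compact subsets of $(0,\infty)$, and their zeros stay in one such subset. By Rolle's theorem, the limit has at least $2k+1$ zeros. Neither $L$ nor $M$ increases in the limit, so the limit is a minimizer.

*A minimizer has $a_0=0$.* Otherwise the function

$$F(e^{-a_0}\beta)=\log\beta+\sum_j a_j\,(1+\beta e^{-a_0}s_j)^{-2}\tag{7}$$

belongs to $\mathcal F$ and has smaller $L$ and smaller $M$.

*A minimizer has one distinct zero.* Suppose it has $r$ nodes and $N$ zeros at $p$ distinct points, with $N-p\le2r-1$. Keep $a_0=0$. The derivatives of $F$ with respect to $(a_1,\dots,a_r,s_1,\dots,s_r)$ form a basis of

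$$\mathcal V=\operatorname{span}\{(\beta+\xi_j)^{-2},\ (\beta+\xi_j)^{-3}:1\le j\le r\},\qquad\xi_j=1/s_j.$$

- For a minimizer of $L$, take $\tau=s_r$ and let $\theta$ be the other $2r-1$ parameters. The $\theta$-derivatives span the subspace obtained by omitting $(\beta+\xi_r)^{-3}$. By Lemma 1(a), their nontrivial combinations have at most $2r-2$ zeros.
- For a minimizer of $M$, take $\tau=M$ and $\theta=(a_2,\dots,a_r,s_1,\dots,s_r)$. The $\theta$-derivatives lie in $\mathcal V$ and vanish at $\beta=0$, because $M$ is held fixed. By Lemma 1(a), their nontrivial combinations have at most $2r-2$ positive zeros.

In either case, Lemma 2 lets us decrease $\tau$ while keeping $N$ zeros, a contradiction.

Hence $N-p\ge2r$. As $N\le2r+1$, this forces $N=2r+1$ and $p=1$. By Lemma 4, the minimizer is $F_r^*$ with $r\ge k$. Since the thresholds increase strictly, $r=k$. ∎

**Proof of Proposition 1(a).** Suppose $F_S$ has more than $2k+1$ distinct zeros. By parity it has at least $2k+3$ zeros, so $|S|\ge k+1$. Also $F_S\ne F_{k+1}^*$, because the latter has only one distinct zero. Lemma 5 then gives $K(\mu,B)\ge k+1$, contradicting the definition of $k$. Since an equilibrium with pattern $S$ is a critical point of $G_S$, the first bound follows.

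If $r=0$, there is only one critical point. Otherwise $\|z(\beta)\|^2=\sum_ja_js_j\beta^2/(1+\beta s_j)^2$ has positive derivative. From $\nabla G_S(z(\beta))=(1-e^{-F_S(\beta)})z(\beta)$ we get

$$\frac d{d\beta}G_S(z(\beta))=\frac12\big(1-e^{-F_S(\beta)}\big)\frac d{d\beta}\|z(\beta)\|^2.$$

A stable equilibrium with pattern $S$ is a local minimizer of $G_S$, so $F_S$ crosses from negative to positive at its gate. Any two such crossings have another zero between them. Hence there are at most $k+1$. ∎

**Proof of Proposition 1(b).** For $k=0$, take $W=\varepsilon\mathbf 1_S^\top$ and $u=\varepsilon$ with $\varepsilon>0$ small. Now let $k\ge1$. We have

$$2G_S(z)=\min_{\beta>0}\big[\|z\|^2+\beta\|u-W_Sz\|^2+\beta\log\beta-\beta\big].$$

For fixed $\beta$, the bracket is minimized at $z(\beta)$, with value

$$E(\beta)=\beta\log\beta-\beta+a_0\beta+\sum_j\frac{a_j\beta}{1+\beta s_j},\qquad E'=F.$$

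Thus global minimizers of $E$ give global minimizers of $G_S$.

Start from $F_k^*$, with zero $\beta_0$. Consider $E-e_0$ as a function of the $2k+2$ real parameters $(e_0,a_0,a_1,\dots,a_k,s_1,\dots,s_k)$. At $e_0=E(\beta_0)$ it vanishes to order $2k+2$. Its parameter derivatives form a basis of the span of $1$, $\beta$, $(\beta+\xi_j)^{-1}$ and $(\beta+\xi_j)^{-2}$. Differentiating twice and applying Lemma 1(a) shows that no nontrivial combination vanishes to order $2k+2$.

By Lemma 3, an arbitrarily small perturbation gives $E-e_0$ double zeros at $k+1$ distinct points near $\beta_0$. Then $F$ vanishes at these points and at $k$ points between them. Lemma 1(b), which does not involve $a_0$, shows that these zeros are simple and that there are no others. Since $F$ starts negative, the $k+1$ prescribed points are the global minimizers of $E$.

The rescaling (7) removes $a_0$, whatever its sign, and replaces $E(\beta)$ by $e^{a_0}E(e^{-a_0}\beta)$. For a small enough perturbation we still have $s_k<\mu^2$ and $\sum_ja_j<B$.

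Finally, set $u=(\sqrt{a_j})_{j\le k}$ and $W_S=[\operatorname{diag}(\sqrt{s_j})\ \ 0]\,O$, and let the other columns of $W$ be zero. Choose the orthogonal matrix $O$ so that the unperturbed vector $z(\beta_0)\ne0$ has all entries positive. By continuity, all $2k+1$ critical points are then positive, so they are equilibria with pattern $S$. Since $G(z)=G_S(z_S)+\frac12\|z_{S^c}\|^2$, exactly $k+1$ of them minimize (1). ∎

### A.3 Proofs for Proposition 2

**Part (c).** Let $z_+(\beta)$ minimize $\|z\|^2+\beta\|u-Wz\|^2$ over $z\ge0$. Every equilibrium equals $z_+(\beta)$ for its gate $\beta\in(0,1]$.

Write $z=z_+(\beta)$ and $z'=z_+(\beta')$. Complementarity gives

$$\|z\|^2=\beta\langle Wz,u-Wz\rangle\le\beta\|u\|^2/4.$$

Adding the variational inequalities for $z$ and $z'$ gives $\langle z/\beta-z'/\beta',z-z'\rangle\le0$. Therefore

$$\|z-z'\|\le\Big|1-\frac{\beta'}\beta\Big|\,\|z\|\le\frac{|\beta-\beta'|\,\|u\|}{2\sqrt\beta}.$$

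So $z_+$ is continuous, and its length on $(0,1]$ is at most $\|u\|$.

**Part (a).** Equilibria correspond to zeros of the continuous function $F_+(\beta)=\log\beta+\|u-Wz_+(\beta)\|^2$, which is negative near $0$ and positive beyond $1$. At each $\beta$ it equals $F_S(\beta)$, where $S$ is the support of $z_+(\beta)$.

Here $K=0$. By A.2, each $F_S$ has one distinct zero, is negative before it, and is positive after it. Near a zero $\beta_*$ of $F_+$, continuity allows only those $F_S$ that vanish at $\beta_*$. Thus $F_+$ crosses upward at each of its finitely many zeros, and so it has exactly one.

**Part (b).** The upper bound is Proposition 1(a) summed over patterns. For the lower bound, the case $n\le2$ is trivial. Padding with zero columns, we may assume $n=2\ell+1$ with $\ell\ge1$.

*A quadratic with many minimizers.* Let $v=(t,y_1,y_1',\dots,y_\ell,y_\ell')$ range over $\mathcal C=\mathbb R\times\mathbb R_{\ge0}^{2\ell}$. For $\varepsilon>0$, define $g_0=\varepsilon t$, $g_j=2\varepsilon(y_j+y_j')-\varepsilon^{j+1}$, and

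$$\Psi(v)=\sum_{j=1}^\ell\Big[\tfrac12(y_j-y_j'-g_{j-1})^2+y_jy_j'\Big]+\tfrac12g_\ell^2.$$

On $\mathcal C$ we have $\Psi\ge0$. Equality holds exactly when $y_j=\sigma(g_{j-1})$ and $y_j'=\sigma(-g_{j-1})$ for all $j$, and $g_\ell=0$. The first conditions give $g_j=\varepsilon^{j+1}T^j(t)$, where $T(t)=2|t|-1$. Each point of $(-1,1)$ has two preimages under $T$, both in $(-1,1)$. So $\Psi$ has exactly $2^\ell$ zeros in $\mathcal C$. Moreover,

$$\nabla^2\Psi=I-e_1e_1^\top+A_\varepsilon,\qquad A_\varepsilon\to0\ \text{ as }\varepsilon\to0.$$

*Embedding in one kernel.* Fix $\eta>0$ and choose $\varepsilon$ with $(1+\eta)\|A_\varepsilon\|_2<\eta$. Let $V\succ0$ satisfy $e^{-3/2}V^2=\eta I+(1+\eta)A_\varepsilon$, and let $h$ solve $-e^{-3/2}Vh=(1+\eta)\nabla\Psi(0)$. With $\lambda=\sqrt{1+\eta}\,\mu_1$ and $\delta>0$, set

$$W=\begin{pmatrix}\lambda e_1^\top\\V\end{pmatrix},\qquad z_0=\sqrt{3/2}\,e^{-3/2}\lambda e_1,\qquad u=Wz_0+\begin{pmatrix}\sqrt{3/2}\\\delta h\end{pmatrix}.$$

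Then

$$G(z_0+\delta v)=\tfrac12\|z_0+\delta v\|^2-\tfrac12\exp\!\Big(-\big(\sqrt{3/2}-\delta\lambda t\big)^2-\delta^2\|h-Vv\|^2\Big).$$

The term of order $\delta$ cancels. The coefficient of $\delta^2$ is

$$\tfrac12\|v\|^2-\tfrac{1+\eta}2t^2+\tfrac12e^{-3/2}\|h-Vv\|^2=(1+\eta)\Psi(v)+\text{const},$$

by the choices of $V$ and $h$. Hence, uniformly on compact sets as $\delta\to0$,

$$\delta^{-2}\big[G(z_0+\delta v)-G(z_0)\big]\longrightarrow(1+\eta)\big[\Psi(v)-\Psi(0)\big].$$

Take disjoint closed balls around the zeros of $\Psi$ and intersect them with $\mathcal C$. On their spherical boundaries, $\Psi$ is bounded below by a positive constant. So for small $\delta$, the minimum of $G(z_0+\delta v)$ over each set is attained away from the sphere. On these balls, $z_0+\delta v\ge0$ is equivalent to $v\in\mathcal C$ for small $\delta$. This gives $2^\ell$ local minimizers of (1).

Finally, $\|V\|_2^2\le2\eta e^{3/2}$, so $\|W\|_2^2\le(1+5\eta)\mu_1^2$. At $\delta=0$ we have $\|u\|^2=27/8+O(\eta)$. Choosing first $\eta$, then $\varepsilon$, then $\delta$ small enough makes the layer $(\mu,B)$-bounded. ∎

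### A.4 Proofs for Proposition 3

**Reduction to the ridgeline.** After an affine change of variables, the density is proportional to

$$f=e^{-A_1}+e^{-A_2},\qquad A_1=\|z\|^2,\qquad A_2=c+\|u-Wz\|^2.$$

Here $W$ is square, $W^\top W$ has spectrum in $[1/\rho,\rho]$, and $c\in\mathbb R$ is arbitrary. If $u=0$ there is one mode, so assume $u\ne0$. With $z(\beta)$, $a_j$ and $s_j$ as in A.2, critical points correspond to zeros of

$$\Phi(\beta)=\log\beta+(A_2-A_1)(z(\beta))=\log\beta+c+\sum_ja_j\frac{1-\beta^2s_j}{(1+\beta s_j)^2}.$$

Differentiating gives $\Phi'=(1+\beta)\Delta$, where

$$\Delta(\beta)=\frac1{\beta(1+\beta)}-\sum_{j=1}^r\frac{b_j}{(\beta+\xi_j)^3},\qquad\xi_j=\frac1{s_j},\quad b_j=\frac{2a_j}{s_j^2}>0.\tag{8}$$

The modes are exactly the upward crossings of $\Phi$. Indeed, along $z(\beta)$ we have $A_1'=-\beta A_2'$ and $A_2'<0$. Thus $\frac d{d\beta}f(z(\beta))=A_2'e^{-A_2}(e^\Phi-1)$, and a mode must be an upward crossing. For the converse, use

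$$-\log f=\min_{0<\alpha<1}\big[(1-\alpha)A_1+\alpha A_2+\alpha\log\alpha+(1-\alpha)\log(1-\alpha)\big],$$

whose minimizer $\alpha(z)$ is continuous. The minimum of the bracket over $z$ is a function $J(\alpha)$ with $J'(\alpha)=\Phi(\alpha/(1-\alpha))$. We have $-\log f(z)\ge J(\alpha(z))$, with equality at critical points. So each upward crossing, being a local minimum of $J$, gives a mode.

**Zeros of maximal order.** Order the nodes of (8) as $\xi_1<\dots<\xi_r$, and put $\rho(\Delta)=\max\{\xi_r,1/\xi_1\}$. By the integral representation in Lemma 1, $\Delta$ has a zero of order $2r$ at $\beta_0$ exactly when

$$\sum_j\frac{b_jP(\xi_j)}{(\beta_0+\xi_j)^{2r+2}}=\int_0^\infty\frac{2\min\{\xi,1\}\,P(\xi)}{(\beta_0+\xi)^{2r+2}}\,d\xi\qquad\text{for all polynomials with }\deg P<2r.\tag{9}$$

For $\beta_0=1$, the substitution $y=(\xi-1)/(\xi+1)$ turns (9) into Gauss quadrature for the weight $1-|y|$. It therefore has a unique solution $\Delta_r^*$, and its $b_j$ are positive. By symmetry of the weight, its nodes satisfy $\xi_r^*=1/\xi_1^*=\rho_r$.

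For $\beta_0>1$, take $P=(\xi-\xi_r^*)\prod_{j<r}(\xi-\xi_j^*)^2$. Its integral in (9) vanishes at $\beta_0=1$. Passing to $\beta_0>1$ multiplies the weight by the strictly increasing function $((1+\xi)/(\beta_0+\xi))^{2r+2}$. Since $P$ changes sign only at $\xi_r^*$, from negative to positive, the integral becomes positive. Hence some node exceeds $\xi_r^*$.

For $\beta_0<1$ the multiplier is decreasing, and $P=(\xi-\xi_1^*)\prod_{j>1}(\xi-\xi_j^*)^2$ gives a node below $\xi_1^*$ in the same way. Thus (9) always implies $\rho(\Delta)\ge\rho_r$.

**Upper bound.** Suppose there are at least $k+1$ modes, with $k\ge2$. Then $\Phi$ has at least $2k+1$ distinct zeros, and $\Delta$ has at least $2k$. Lemma 1(b) gives $k\le n$. We minimize $\rho(\cdot)$ over all functions (8) with at most $n$ nodes and at least $2k$ zeros.

The minimum is attained. To see this, keep the nodes in $[1/\rho,\rho]$ and write $\Delta=0$ as

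$$\sum_jb_j\,\frac{\beta(1+\beta)}{(\beta+\xi_j)^3}=1.$$

Each summand has positive derivative for $\beta\le1/(2\rho)$ and negative derivative for $\beta\ge2\rho$. As $2k\ge4$, some zero lies between these values, which bounds $\sum_jb_j$. The same equation then confines all zeros to a fixed compact subset of $(0,\infty)$. The limit argument of Lemma 5 applies.

Let a minimizer have $r\ge k$ nodes and $N\le2r$ zeros at $p$ distinct points. Suppose $N-p\le2r-2$. Move its extreme nodes to $\xi_1+\tau$ and $\xi_r-\tau$, and take $\theta=(b_1,\dots,b_r,\xi_2,\dots,\xi_{r-1})$. Lemmas 1(a) and 2 then decrease $\rho(\cdot)$ without losing zeros, a contradiction.

So every minimizer has a single zero, of order $2r$, and the minimum is at least $\rho_r\ge\rho_k$. The function $\Delta$ of our mixture has several distinct zeros and is not a minimizer. Hence $\rho>\rho_k$.

**Lower bound.** Two modes occur for equal covariances, equal weights and distant means. Now let $2\le k\le n$ and $\rho_k<\rho$. Start from $\Delta_k^*$ and choose $c$ with $\Phi(1)=0$, so that $\Phi$ vanishes to order $2k+1$ at $1$.

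Suppose a combination of the derivatives of $\Phi$ in $(c,b_1,\dots,b_k,\xi_1,\dots,\xi_k)$ also vanishes to this order. Differentiate it and divide by $1+\beta$. Lemma 1(a) shows that the coefficients for the $b_j$ and $\xi_j$ are zero, and then so is the coefficient for $c$.

Lemma 3 now gives an arbitrarily small perturbation for which $\Phi$ has $2k+1$ distinct zeros. By Lemma 1(b) they are simple and there are no others, so $k+1$ of them are upward crossings. Take $W$ diagonal with entries $\sqrt{s_j}$ padded by ones, and $u=(\sqrt{a_j})$ padded by zeros. This mixture satisfies the covariance bound and has $k+1$ modes.

**Growth.** By Gauss quadrature,

$$1-\bar y_k=\min_{P\ne0,\ \deg P<k}\frac{\int_{-1}^1(1-y)P(y)^2(1-|y|)\,dy}{\int_{-1}^1P(y)^2(1-|y|)\,dy}.$$

Since $\frac12(1-y^2)\le1-|y|\le1-y^2$, this is within a factor of two of the same quantity for the Jacobi weight $1-y^2$. That quantity is $\Theta(k^{-2})$ [15, Theorem 8.1.2]. Hence $\rho_k=\Theta(k^2)$, which gives the stated order. ∎
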